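# The Limits to Learning a Diffusion Model under Unknown Band-Limited Forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek et al. (2020) showed that unbiased estimation of the population size $N$ in a constant-rate Bass or SIR model requires order $N^{2/3}$ events, or two-thirds of the time to the peak. We study how far this bound rises when the transmission rate may carry an unknown perturbation with frequencies in a compact set $E$. Let $r$ be the growth rate, and let $h$ be the harmonic measure of $iE$, seen from $r$, in the half-plane $\operatorname{Re}z>-r/2$.

For any fixed positive bound on the amplitude, no estimator can learn $N$ within a constant factor, uniformly over the perturbations, from $o(N^{2/(3-h)})$ events. The exponent is exact for upper confidence bounds that must be valid under every perturbation and are judged when the true rate is constant. Below the threshold, on average over $N$, such a bound is asymptotically finite no more often than its error level. Just above it, when $E$ is a finite union of intervals, we construct one that is asymptotically tight.

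The exponent equals $2/3$ exactly when $E$ has logarithmic capacity zero, and intervals produce every value in $(2/3,1)$. We also treat amplitudes that shrink with the sample size $m$. For amplitudes at most $m^{-1/4}$ and finite unions of intervals, the resulting threshold is minimax.

## 1. Introduction

The SIR model of an epidemic and the Bass model of product adoption both attribute slowing growth to a shrinking pool of susceptible individuals. A forecaster who fits either model measures the slowdown and converts it into an estimate of the effective population size $N$. Baek et al. (2020) quantified the difficulty of this step. With constant, known rates, an unbiased estimator based on $m$ events has expected squared relative error $\Omega(N^2/m^3)$. About $N^{2/3}$ events are therefore needed.

After $N^{2/3}$ events, depletion has lowered the transmission rate by a fraction of order $N^{-1/3}$. Weather, behavior or advertising could do as much. If the rate may vary arbitrarily, it can imitate depletion and little can be learned. Slow and bounded variation, however, cannot reproduce an exponentially growing effect exactly. This leads to our question: *how long does it take to learn $N$ when the rate may vary, but only at prescribed frequencies?*

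We multiply the transmission rate by $1+f(t)$, where $f$ is an unknown superposition of oscillations with frequencies in a compact set $E$ and total amplitude at most $\delta$. All other rates are known, and every event is observed. The answer depends on one number. Start a planar Brownian motion at the growth rate $r$, and let $h$ be the probability that it hits $iE$ before the line $\operatorname{Re}z=-r/2$. The critical number of events is

$$
m^*=\max\Big\{N^{2/3},\ (\delta^hN)^{2/(3-h)}\Big\}. \tag{1}
$$

We prove three results about this threshold.

1. Below it, there is a random forcing under which the law of the data asymptotically does not depend on $N$. This gives a lower bound for all estimators, biased or not.
2. The delay persists when the true rate is exactly constant. Below the threshold, an upper confidence bound that is valid for every admissible forcing is asymptotically finite no more often than its error level, on average over a range of $N$.
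3. Let $E$ be a finite union of intervals and points. Just above the threshold, a linear filter gives a consistent estimator and a tight confidence bound. The bound is valid for every admissible forcing. We prove accuracy when the true forcing is zero or sufficiently small, which covers the entire class if $\delta\le m^{-1/4}$.

For fixed $\delta>0$, the time needed to certify $N$ in the constant-rate model is thus exactly a fraction $2/(3-h)$ of the time to the peak. Finitely many known frequencies leave this fraction at two-thirds. Any band of frequencies raises it, however narrow the band and however small $\delta$.

### 1.1. Related Literature

**Limits for diffusion models.** The closest work is Baek et al. (2020), whose model we extend. The scale $N^{2/3}$ also appears in couplings of epidemics with branching processes (Barbour and Utev 2004). Baideriakov et al. (2026) obtain it for arbitrary estimators of a logistic Poisson demand wave, and obtain other exponents for other saturation curves. We therefore do not regard the unforced case of our lower bound as new. Melikechi et al. (2022) study the early identifiability of constant SIR rates.

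Berchenko (2026) shows that profiling out nuisance parameters can change the order of the detection boundary for a population size. Our nuisance is an infinite-dimensional class with a norm constraint, and the exponent varies continuously with its spectrum. Multiplying the adoption hazard by a function of time follows the generalized Bass model of Bass et al. (1994).

**Analytic continuation and optimal recovery.** Harmonic measure governs the stability of analytic continuation through the classical two-constants theorem. See Trefethen (2020), and Batenkov et al. (2019) for related extrapolation problems. The duality between hard alternatives and linear estimators is that of Donoho (1994). Requiring coverage on a large class while judging length on a small one follows Low (1997). Our filter adapts the Faber-type construction of near-extremal functions, including the adjustment of periods used by Widom (1969).

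Our contribution is to identify the extremal problem that controls the learning of $N$ and to transfer its solution to the stochastic diffusion. The transfer needs care because depletion depends on the random path, whereas the forcing is chosen in advance.

## 2. Model

### 2.1. Stochastic Diffusion Model

Fix $\beta>\gamma\ge0$ and $a\ge0$ with $a\gamma=0$. The case $\gamma=0$ is the Bass model, with innovation coefficient $a/N$. The case $a=0$ is the SIR model. Let $I(t)$ and $C(t)$ be the current and cumulative numbers of infections, with $I(0)=C(0)\ge1$ fixed. Put

$$r=\beta-\gamma,\qquad Y(t)=I(t)+a/\beta .$$

Given a population size $N\le\infty$ and a continuous function $f$ with $|f|\le1/2$, infections occur at rate $\beta\rho(t)Y(t-)$, where

$$\rho(t)=(1+f(t))\,\big(1-C(t-)/N\big)^+ .$$

Recoveries occur at rate $\gamma I=\gamma Y$. We write $\mathbb P_{N,f}$ for the law of the process, and $\mathbb P_{N,\pi}$ for the mixture over $f\sim\pi$. Taking $f=0$ gives the stochastic model of Baek et al.

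### 2.2. Band-Limited Forcing

Fix a compact set $E=-E\subset\mathbb R$. Let $\mathcal F(E,\delta)$ be the class of real functions

$$f(t)=\int_Ee^{i\omega t}\,\mu(d\omega),\qquad |\mu|(E)\le\delta ,$$

where $\mu$ is a complex measure. The choice $E=\{0\}$ describes an unknown constant error in $\beta$. The choice $E=\{\pm\omega\}$ describes a sinusoid of known period. The choice $E=[-\Omega,\Omega]$ allows all periods of at least $2\pi/\Omega$.

Let $H=\{z:\operatorname{Re}z>-r/2\}$. Let $h(z)$ be the probability that Brownian motion started at $z$ hits $iE$ before leaving $H$, and write $h=h(r)$. Since $E$ is compact, $0\le h<1$.

## 3. Limits to Learning

**Observations.** The forecaster knows $\beta,\gamma,a,E,\delta$ and sees the whole path on $[0,T]$. Set $m=e^{rT}$. In the models that we compare, the number of events is of order $m$ on the survival event $\{Y(T)>0\}$. Limits are taken as $T\to\infty$. The quantities $N$, $f$ and $\delta\in[0,1/2]$ may depend on $T$. Define

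$$
\varepsilon=\frac1{\max(1,\delta\sqrt m)},\qquad \Lambda=m^{3/2}\varepsilon^{h}.
$$

Then $m^{(3-h)/2}\le\Lambda\le m^{3/2}$, and solving $\Lambda=N$ for $m$ gives (1).

**Evaluation Metric.** We judge estimators by relative error. We also consider upper confidence bounds. Fix $\eta\in(0,1)$, and call a statistic $\bar N\le\infty$ *honest* if

$$\mathbb P_{N,f}(\bar N\ge N)\ge1-\eta\quad\text{for all }N\le\infty\text{ and }f\in\mathcal F(E,\delta).$$

The requirement at $N=\infty$ follows from the requirement for all finite $N$, because $\mathbb P_{N,f}\to\mathbb P_{\infty,f}$ in total variation on $[0,T]$ as $N\to\infty$.

Our first result says that populations much larger than $\Lambda$ cannot be told apart.

**Theorem 3.1.** *Let $n$ be an integer with $n/\Lambda\to\infty$. There is a distribution $\pi$ on $\mathcal F(E,o(1)\delta)$ such that*

$$\sup_{n\le N\le\infty}\mathrm{TV}(\mathbb P_{N,\pi},\mathbb P_{\infty,\pi})\to0 .$$

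*In particular, for any estimator $\hat N$ and fixed integer $B\ge1$, some $N\in\{n,2B^2n\}$ and $f\in\mathcal F(E,\delta)$ satisfy*

$$\mathbb P_{N,f}\big(\hat N/N\notin[1/B,B]\ \big|\ Y(T)>0\big)\ge\tfrac12-o(1).$$

The second result concerns data generated with no forcing at all.

**Theorem 3.2.** *Let $n/\Lambda\to\infty$, $n_+/n\to\infty$ and $n_+\le m^2$. Let $\nu$ be the distribution on the integers in $[n,n_+]$ with $\nu(N)\propto1/N$. There is a distribution $\pi$ on $\mathcal F(E,o(1)\delta)$ such that*

$$\mathrm{TV}\Big(\sum_N\nu(N)\,\mathbb P_{N,0},\ \mathbb P_{\infty,\pi}\Big)\to0 .$$

*Consequently, every honest $\bar N$ satisfies $\sum_N\nu(N)\,\mathbb P_{N,0}(\bar N<\infty)\le\eta+o(1)$.*

The geometry has a simple source. Depletion perturbs the rate by a multiple of $e^{rt}$, which corresponds to the point $z=r$ of the Laplace plane. The forcing occupies $iE$. Counting noise has relative size $e^{-rt/2}$, so filters of bounded variance have transforms analytic in $H$. A useful filter must be small on $iE$ and large at $r$, and harmonic measure limits how well it can do both.

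### 3.1. A Matching Upper Bound

Throughout, fix $\sigma\in(0,(1-h)/4]$ and an integer $K\ge1/\sigma$. Note that $\Lambda\ge m^{1+2\sigma}$.

**Theorem 3.3.** *Let $E$ be a finite union of intervals and points. There are an estimator $\hat N$ and an honest bound $\bar N$ with the following property. Suppose that $m^{1+\sigma}\le N=o(\Lambda)$ and that $f\in\mathcal F(E,\delta)$ satisfies*

$$\sup_{[0,T]}|f|\le m^{-\sigma}\varepsilon^h. \tag{2}$$

*Then, under $\mathbb P_{N,f}$ and on the event $\{Y(T)>0\}$,*

$$|\hat N/N-1|=O_P(N/\Lambda),\qquad (\bar N/N-1)^+=O_P(N/\Lambda).$$

Condition (2) always holds for $f=0$. For these sets $E$, the threshold in Theorem 3.2 is therefore sharp up to a constant factor. If $\delta\le m^{-1/4}$, then $m^{-\sigma}\varepsilon^h\ge m^{-1/4}$ and (2) holds on all of $\mathcal F(E,\delta)$. In that range, Theorems 3.1 and 3.3 determine the minimax threshold.

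For a general compact $E$, apply Theorem 3.3 to a small closed neighborhood of $E$, which is a finite union of intervals. By Proposition 3.4(i), this changes the exponent by an arbitrarily small amount.

### 3.2. Time to Learn

A major outbreak of the constant-rate model peaks at time $(1+o(1))r^{-1}\log N$ (see Barbour and Reinert 2013, and Section 3.1 of Baek et al.). Observing $N^\alpha$ events thus takes a fraction $\alpha$ of the time to the peak. For fixed $\delta>0$, our threshold is $\alpha=2/(3-h)$.

**Proposition 3.4.**

*(i) We have $h=0$ if and only if $E$ has logarithmic capacity zero. As closed neighborhoods shrink to $E$, their values of $h$ converge to that of $E$.*

*(ii) For $E=[-\Omega,\Omega]$, $h$ increases continuously from $0$ to $1$ with $\Omega$. With $x=r/\Omega$,*

$$
\frac{\operatorname{arsinh}2x-\operatorname{arsinh}x}{\operatorname{arcosh}\frac{x+\sqrt{x^2+4}}2}\ \le\ h\ \le\ \frac{\operatorname{arsinh}2x-\operatorname{arsinh}x}{\operatorname{arsinh}x}.
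$$

In particular, $h\sim\log2/\log(2r/\Omega)$ as $\Omega\to0$, so the exponent returns to $2/3$ only logarithmically. The bounds give the following values.

| $\Omega/r$ | $0$ | $0.01$ | $0.1$ | $0.5$ | $\to\infty$ |
|---|---|---|---|---|---|
| Fraction of time to peak | $2/3$ | $0.70$ | $0.72$ | $0.78$ | $\to1$ |

When $h>0$, formula (1) also shows that the threshold stays of order $N^{2/3}$ exactly when $\delta=O(N^{-1/3})$.

## 4. Proof of Theorems 3.1 and 3.2

Constants in $\lesssim$ depend only on the fixed parameters. The symbol $\tilde O$ also hides a fixed power of $T$. The density of $\mathbb P_{N,f}$ with respect to $\mathbb P_{\infty,0}$ is

$$
L(N,f)=\prod_{\text{infection times }t\le T}\rho(t)\ \cdot\ \exp\Big(-\beta\int_0^T(\rho-1)Y\,dt\Big).
$$

We first imitate depletion by polynomials in $e^{rt}$, and then replace these by band-limited functions. For a scale $n\ge m^{1+\sigma}$ and $b\in\mathbb R^K$, write

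$$w(t)=e^{rt}/n,\qquad f_b=\sum_{k=1}^Kb_kw^k .$$

On $[0,T]$ we have $w\le m^{-\sigma}$ and $w^K\le1/m$. The next three lemmas are proved in the appendices. The first describes a typical path.

**Lemma 4.1.** *Let $n\le N\le\infty$ and $f=f_b+g$, where $b\in[-1,1]^K$ and $|g|\le\Delta\le m^{-\sigma}$ on $[0,T]$. Under $\mathbb P_{N,f}$ there is a random variable $A=O_P(1)$ for which the following hold, uniformly in these parameters.*

*(a) With probability $1-o(1)$, for all $t\le T$, we have $Y(t)\le Te^{rt}$ and*

$$C(t)=Ae^{rt}\,Q\big(w(t);An/N,b\big)+\tilde O\big(e^{rt/2}+\Delta e^{rt}\big).$$

*Here $Q(w;\theta,b)$ is a fixed polynomial, of degree less than $K$ in $w$, with $Q(0;\theta,b)=1$. When $b=0$, it depends only on $\theta w$.*

*(b) For each $\xi>0$ there is a constant $B$ such that, with probability at least $1-\xi-o(1)$, either $Y(B)=0$, or $A$ and all the values $e^{-rt}Y(t)$, $t\le T$, lie in $[1/B,B]$. The probability of $\{Y(T)>0\}$ is bounded away from zero.*

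The second shows that nearby rates have nearby likelihoods. Its failure probability is small enough to let us choose the comparison forcing after seeing the path.

**Lemma 4.2.** *Let $f,f'$ be deterministic and bounded by $1/2$, and let $\rho$ correspond to $(N,f)$. Let $\mathcal A(f')$ be the event that, for all $t\le T$,*

$$Y(t)\le Te^{rt}\quad\text{and}\quad|\rho(t)-1-f'(t)|\le m^{-\sigma/2}e^{-rt/2}.$$

*For large $T$,*

$$\mathbb P_{N,f}\big(\mathcal A(f'),\ L(\infty,f')<e^{-1/T}L(N,f)\big)\le2\exp(-m^{\sigma/3}/T).$$

The third is the source of the exponent.

**Lemma 4.3.** *For $1\le k\le K$ and any $\varepsilon\in(0,1]$, there is $g_k\in\mathcal F\big(E,O(\varepsilon^{h(kr)-1})\big)$ with*

$$\int_{-\infty}^0\big(e^{kru}-g_k(u)\big)^2e^{ru}\,du\lesssim\varepsilon^{2h(kr)}.$$

It allows us to replace polynomial forcings by admissible ones.

**Lemma 4.4.** *Suppose that $n/\Lambda\to\infty$. For $b$ in any fixed bounded set, there is $\tilde f_b\in\mathcal F(E,o(1)\delta)$, linear in $b$, such that $\mathrm{TV}(\mathbb P_{N,f_b},\mathbb P_{N,\tilde f_b})\to0$ uniformly in $b$ and $N$.*

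*Proof.* Since $|f_b|\lesssim m^{-\sigma}$, we have $\mathbb E_{N,f_b}Y(t)\lesssim e^{rt}$. For $x,x'\in[1/2,3/2]$, we have $x\log(x/x')-x+x'\lesssim(x-x')^2$. The relative entropy formula for counting processes therefore gives

$$\mathrm{KL}(\mathbb P_{N,f_b}\,\|\,\mathbb P_{N,\tilde f_b})\lesssim\int_0^T(f_b-\tilde f_b)^2e^{rt}\,dt .$$

By Pinsker's inequality, it suffices to make this integral $O(\Lambda^2/n^2)$. If $\delta\sqrt m\le1$, then $\Lambda=m^{3/2}$ and $\tilde f_b=0$ works.

Otherwise $\varepsilon=1/(\delta\sqrt m)$. Put $f_k(t)=(m/n)^kg_k(t-T)$ and $\tilde f_b=\sum_kb_kf_k$. The function $1-h(z)$ is positive and harmonic in $\operatorname{Re}z>0$. Harnack's inequality in that half-plane gives $1-h(kr)\le k(1-h)$. Hence the measure representing $f_k$ has mass at most a constant times

$$(m/n)^k\varepsilon^{h(kr)-1}\le(m\varepsilon^{h-1}/n)^k=(\delta\Lambda/n)^k=o(1)\delta .$$

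Similarly,

$$\Big(\int_0^T(w^k-f_k)^2e^{rt}dt\Big)^{1/2}\lesssim\sqrt m\,(m/n)^k\varepsilon^{h(kr)}\le\delta^{-1}(\delta\Lambda/n)^k\le\Lambda/n.\qquad\square$$

### 4.1. Proof of Theorem 3.1

Define $w$ using the intermediate scale $n_0=\sqrt{\Lambda n}$. Draw $b$ uniformly from $[-1,1]^K$, and let $\pi$ be the law of $\tilde f_b$. By Lemma 4.4, it suffices to prove the total variation claim with $f_b$ in place of $\tilde f_b$. Fix $N\ge n$. All estimates below are uniform in $N$.

Put $\zeta=(n_0/n)^{1/2}+1/m$ and consider the grid $(m^{-1}\mathbb Z)^K\cap[-\zeta,\zeta]^K$. Given a path, let $c$ be the first grid point in lexicographic order such that

$$\Big|C(t-)/N-\sum_{k=1}^Kc_kw(t)^k\Big|\le m^{-2\sigma/3}e^{-rt/2}\quad\text{for all }t\le T. \tag{3}$$

The vector $c$ is a function of the path and of $N$. It does not involve $b$.

Such a point exists with probability $1-o(1)$. Indeed, Lemma 4.1(a) writes $C(t-)/N$ as a polynomial of this form with coefficients $O_P(n_0/n)$. The error is $\tilde O(e^{rt/2}/N)=\tilde O(m^{-\sigma}e^{-rt/2})$. Rounding the coefficients adds at most $Kw/m$.

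Let $\Psi_cb$ be the vector of coefficients of $w,\dots,w^K$ in $(1+f_b)(1-\sum_kc_kw^k)$:

$$(\Psi_cb)_k=b_k-c_k-\sum_{j<k}b_jc_{k-j}.$$

The map $\Psi_c$ is an affine bijection with determinant one. It moves each point of the cube by at most $K\zeta$ in each coordinate. The discarded terms are $O(w^{K+1})$. Hence (3) and $Y(t)\le Te^{rt}$ together imply $\mathcal A(f_{\Psi_cb})$.

Let $\mathcal G$ be the set of pairs $(b,\text{path})$ for which $|b|_\infty\le1-K\zeta$, the point $c$ exists, and

$$L(\infty,f_{\Psi_cb})\ge e^{-1/T}L(N,f_b).$$

For each $b$, apply Lemma 4.2 with a union bound over the $O(m^K)$ grid points. This shows that $\mathcal G$ has probability $1-o(1)$ when the path is drawn from $\mathbb P_{N,f_b}$. For each fixed path, the substitution $b'=\Psi_cb$ gives

$$\int_{[-1,1]^K}L(\infty,f_{b'})\,db'\ \ge\ e^{-1/T}\int_{[-1,1]^K}\mathbf 1_{\mathcal G}\,L(N,f_b)\,db .$$

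Integrate over any event with respect to $\mathbb P_{\infty,0}$. Its probability under the mixture with infinite population is at least its probability under the mixture with population $N$, less $o(1)$. This proves the total variation claim.

For the second claim, the events $\{\hat N\in[n/B,Bn]\}$ and $\{\hat N\in[2Bn,2B^3n]\}$ are disjoint. Survival has probability bounded away from zero, so the two mixtures remain $o(1)$ apart after conditioning on it. One mixture, and hence one of its components, has conditional error probability at least $1/2-o(1)$. $\square$

### 4.2. Proof of Theorem 3.2

Let $\Phi(u)=uQ(u;1,0)$. This polynomial has degree at most $K$, with $\Phi(0)=0$ and $\Phi'(0)=1$. Apply Lemma 4.1(a) at scale $N$. Under $\mathbb P_{N,0}$, with probability $1-o(1)$,

$$C(t)/N=\Phi(Ae^{rt}/N)+\tilde O(e^{rt/2}/N)\quad\text{for all }t\le T. \tag{4}$$

Set $\ell=\log(n_+/n)$. Draw $s$ from the density $1/(\ell s)$ on $[1/n_+,1/n]$, and put $f^s(t)=-\Phi(se^{rt})$. This has the form $f_b$ at scale $n$, with $b$ bounded. By Lemma 4.4, it suffices to compare

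$$\mathbb M_0=\sum_N\nu(N)\,\mathbb P_{N,0}\qquad\text{and}\qquad\mathbb M_1=\int\mathbb P_{\infty,f^s}\,\frac{ds}{\ell s}.$$

Fix $\xi>0$ and take $B$ from Lemma 4.1(b). For a path with $m/(2B)\le C(T)\le2Bm$, define

$$s_N=\Phi^{-1}(C(T)/N)/m,\qquad J_N=(s_{N+1},s_N],$$

using the inverse of $\Phi$ near zero. For each such path, the intervals $J_N$ with $N\ge n$ are disjoint. They satisfy $\int_{J_N}ds/s=(1+o(1))/N$ uniformly.

Suppose that the event of Lemma 4.1(a) holds and that $A\in[1/B,B]$. Then $C(T)$ lies in the stated range. By (4) at time $T$, every $s\in J_N$ satisfies $s=A/N+\tilde O(m^{-1/2}/N)$. Using (4) again, we find that $\mathcal A(f^s)$ holds for every $s\in J_N$. Moreover, $J_N\subset[1/n_+,1/n]$ whenever $2Bn\le N\le n_+/(2B)$. This range of $N$ has $\nu$-probability $1-o(1)$.

Call $s\in[1/n_+,1/n]$ *bad* if $\mathcal A(f^s)$ holds but $L(\infty,f^s)<e^{-1/T}L(N,0)$. By Lemma 4.2 and Fubini's theorem, the bad set has expected $ds/s$-measure at most $2\ell\exp(-m^{\sigma/3}/T)$. By Markov's inequality, its measure is at most $m^{-3}=o(1/N)$ with probability $1-o(1)$.

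Let $\mathcal G$ be the set of pairs $(N,\text{path})$ that satisfy all the conditions of the last two paragraphs. Since $\nu(N)=(1+o(1))/(\ell N)$ and the $J_N$ are disjoint, every path satisfies

$$\int L(\infty,f^s)\,\frac{ds}{\ell s}\ \ge\ (1-o(1))\sum_N\nu(N)\,\mathbf 1_{\mathcal G}\,L(N,0).$$

By Lemma 4.1(b), the part of $\{Y(B)>0\}$ outside $\mathcal G$ has probability at most $\xi+o(1)$. Hence $\mathbb M_0(D)\le\mathbb M_1(D)+\xi+o(1)$ uniformly over events $D\subset\{Y(B)>0\}$.

On $\{Y(B)=0\}$, the path is determined by its restriction to $[0,B]$. On that interval both likelihood ratios tend to one, so both mixtures converge to $\mathbb P_{\infty,0}$ in total variation. Thus $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le\xi+o(1)$, and $\xi$ is arbitrary.

Finally, honesty gives $\mathbb P_{\infty,\pi}(\bar N<\infty)\le\eta$, which yields the last claim. $\square$

## 5. Proof of Theorem 3.3

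We need a filter that suppresses the forcing and the higher powers of $e^{rt}$ while retaining $e^{rt}$ itself. Appendix B.2 constructs it.

**Lemma 5.1.** *Let $E$ be a finite union of intervals and points. For large $T$ there is a continuous real function $\psi$ on $[0,T]$ such that*

$$\int_0^T\psi^2e^{-rt}dt\le1,\qquad \delta\,\Big|\int_0^T\psi e^{i\omega t}dt\Big|\le1\quad(\omega\in E),$$

$$\Big|\int_0^T\psi e^{krt}dt\Big|\le1\quad(2\le k\le K),\qquad\int_0^T\psi e^{rt}dt\gtrsim\Lambda .$$

**Construction.** Suppose that $Y(T)>0$, so that $Y>0$ throughout $[0,T]$. For a candidate size $N'$ with $C(T)<N'\le\infty$, put $q'(t)=1-C(t-)/N'$ and

$$Z(N')=\int_0^T\psi(t)\Big(\frac{dC(t)}{\beta Y(t-)q'(t)}-dt\Big),\qquad V(N')=\int_0^T\frac{\psi^2}{\beta Yq'}\,dt .$$

Reject $N'$ if $|Z(N')|>1+\sqrt{8/\eta}\,(1+V(N'))$. Never reject $N'=C(T)$, and reject nothing if $Y(T)=0$. Let $\bar N$ be the supremum of the values not rejected. Let $\hat N$ minimize $|Z(N')|$ over candidates $N'\ge m^{1+\sigma}$.

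**Honesty.** Take any $N$ and any $f\in\mathcal F(E,\delta)$. Lemma 5.1 gives $|\int\psi f|\le1$. On $\{Y(T)>0,\ C(T)<N\}$,

$$Z(N)=\int_0^T\psi f\,dt+M_1(T).$$

Here $M_1$ is the compensated integral, stopped if $Y$ reaches $0$ or $C$ reaches $N$. Its predictable variation is at most $2V(N)$. By stopping and Chebyshev's inequality, $\mathbb P(|M_1(T)|>u,\ \langle M_1\rangle_T\le v)\le v/u^2$. Splitting according to $2^j\le1+V(N)<2^{j+1}$, we see that the true $N$ is rejected with probability at most

$$\sum_{j\ge0}\frac{2^{j+2}}{(8/\eta)\,4^j}=\eta .$$

**Accuracy.** Apply Lemma 4.1 with $n=N$, $b=0$, $g=f$ and $\Delta=m^{-\sigma}\varepsilon^h$. Work on the event where (a) and the second alternative of (b) hold. This covers survival up to probability $\xi+o(1)$. For every $N'\ge m^{1+\sigma}$, we then have $C(T)/N'=\tilde O(m^{-\sigma})$, so $q'\ge1/2$ and $V(N')\le2B/\beta$.

Let $M_0(t)=\int_0^t\psi\,(dC-\beta\rho Y\,du)/(\beta Y(u-))$, stopped at extinction. Then

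$$Z(N')=\int_0^T\psi f\,dt+\Big(\frac1{N'}-\frac1N\Big)\int_0^T\psi\,\frac{(1+f)C}{q'}\,dt+\int_0^T\frac{dM_0}{q'}. \tag{5}$$

The first term is at most one in absolute value. On our event $\langle M_0\rangle_T\le2B/\beta$, so $\sup_t|M_0(t)|=O_P(1)$. The function $1/q'$ is nondecreasing with values in $[1,2]$. Pathwise integration by parts therefore bounds the last term by $3\sup_t|M_0(t)|$, simultaneously for all $N'$.

For the middle term, expand $1/q'$ as a geometric series to $K$ terms and insert Lemma 4.1(a). Since $m^{-\sigma K}e^{rt}\le1$, this gives

$$\frac{(1+f)C}{q'}=Ae^{rt}+\sum_{k=2}^K\kappa_ke^{krt}+\tilde O\big(e^{rt/2}+\Delta e^{rt}\big),$$

where the $\kappa_k=\tilde O(1)$ do not depend on $t$. The bounds are uniform in $N'$. By Cauchy–Schwarz and Lemma 5.1, the remainder contributes $\tilde O(m+\Delta m^{3/2})=\tilde O(m^{-\sigma}\Lambda)$ to the integral against $\psi$. The sum contributes $\tilde O(1)$. The leading term contributes at least a constant times $\Lambda/B$.

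It follows from (5) that $Z(N)=O_P(1)$ and that, for some $c_0=c_0(B)>0$,

$$|Z(N')|\ge c_0\Lambda\,|1/N'-1/N|-O_P(1)$$

uniformly over $N'\ge m^{1+\sigma}$. Hence $|N/N'-1|=O_P(N/\Lambda)$, both for $N'=\hat N$ and uniformly over such $N'$ that are not rejected. Smaller candidates lie below $N$ and cannot affect $(\bar N/N-1)^+$. Since $N/\Lambda\to0$ and $\xi$ is arbitrary, the theorem follows. $\square$

## 6. Conclusion

The two-thirds law depends on how precisely the transmission rate is known to be constant. If a forcing of fixed amplitude with spectrum in $E$ cannot be excluded, certifying the population size of a constant-rate diffusion takes a fraction $2/(3-h)$ of the time to the peak.

Two questions remain open. For amplitudes above $m^{-1/4}$, our accuracy guarantee need not cover every true forcing, so the worst-case threshold may exceed (1). We have also not shown that the error rate $N/\Lambda$ is optimal far beyond the threshold.

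## Appendix A. Proofs of the Probabilistic Lemmas

### A.1. Proof of Lemma 4.1

Put $y=e^{-rt}Y$ and $\chi=e^{-rt}C$. Since $0\le\rho\le1+(K+1)m^{-\sigma}$, the process $y(t)\exp(-\beta(K+1)m^{-\sigma}t)$ is a nonnegative supermartingale. Hence $\mathbb Ey(t)\lesssim1$ and $\mathbb P(\sup_{t\le T}y>T)\lesssim1/T$. Consider the martingales

$$M(t)=y(t)-y(0)-\beta\int_0^t(\rho-1)y\,du,\qquad M^C(t)=C(t)-C(0)-\beta\int_0^t\rho Y\,du .$$

Their predictable variations give $\mathbb E(M(T)-M(t))^2\lesssim e^{-rt}$ and $\mathbb EM^C(t)^2\lesssim e^{rt}$. Apply Doob's inequality on each unit interval and take a union bound. With probability $1-O(1/T)$, for all $t\le T$,

$$y(t)\le T,\qquad|M(T)-M(t)|\le Te^{-rt/2},\qquad|M^C(t)|\le Te^{rt/2}.$$

Set $W=y(0)+M(T)$, $A=\beta W/r$ and $\theta=An/N$. These are $O_P(1)$, and they are $O(T)$ on the event just described. On that event,

$$y(t)=W+\beta\int_0^t(\rho-1)y\,du+\tilde O(e^{-rt/2}), \tag{6}$$

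$$\chi(t)=\beta e^{-rt}\int_0^t\rho y\,e^{ru}du+\tilde O(e^{-rt/2}), \tag{7}$$

where $\rho=(1+f)(1-(n/N)w\chi)$ at almost every time.

**Part (a).** Let $e_j=w^j+e^{-rt/2}+\Delta$. We show by induction that

$$y=WP_j+\tilde O(e_j),\qquad\chi=AQ_j+\tilde O(e_j),$$

for fixed polynomials $P_j,Q_j$ in $(w,\theta,b)$ of degree less than $j$ in $w$. For $j=0$, take $P_0=Q_0=0$.

Given the claim for $j$, the polynomial $R_j=(1+f_b)(1-\theta wQ_j)-1$ is divisible by $w$, and

$$\rho-1=R_j+\tilde O(we_j+\Delta),\qquad(\rho-1)y=WR_jP_j+\tilde O(we_j+\Delta).$$

For $k\ge1$, we have $\int_0^tw^k\,du=w(t)^k/(kr)+O(1/n)$. Also $\int_0^t(we_j+\Delta)\,du=\tilde O(e_{j+1})$. Substitute into (6) and discard powers of $w$ above $j$. This defines $P_{j+1}$, which equals $1$ at $w=0$.

Next, $\rho y=W(1+R_j)P_{j+1}+\tilde O(e_{j+1})$. For $k\ge0$,

$$e^{-rt}\int_0^tw^ke^{ru}du=\frac{w(t)^k}{(k+1)r}+O(e^{-rt}),\qquad e^{-rt}\int_0^te_{j+1}e^{ru}du\lesssim e_{j+1}(t).$$

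Substituting into (7) and truncating defines $Q_{j+1}$, which also equals $1$ at $w=0$. When $b=0$, both steps preserve dependence on $\theta w$ alone. Take $Q=Q_K$ and use $w^K\le e^{-rt/2}$.

**Part (b).** On the same event, $\int_0^T|\rho-1|y\,du=\tilde O(m^{-\sigma})$. For fixed $t_0$, Doob's inequality therefore gives

$$\sup_{t_0\le t\le T}|y(t)-y(t_0)|+|W-y(t_0)|=O_P(e^{-rt_0/2})+o(1). \tag{8}$$

On $[0,t_0]$ the likelihood ratio tends to one for each path. By Scheffé's lemma, the law on that interval converges in total variation to $\mathbb P_{\infty,0}$.

Under $\mathbb P_{\infty,0}$, the process $I$ is a supercritical linear birth–death process, or a Yule process with immigration. It survives with positive probability. Almost surely on survival, $y(t)$ has a finite positive limit (Athreya and Ney 1972, Chapter III). Choose $B_0$ so that, outside probability $\xi/3$, the process either dies out or keeps $y$ in $[1/B_0,B_0]$ forever. Then choose $t_0$ so that extinction after $t_0$ has probability at most $\xi/3$, and so that (8) exceeds $1/(2B_0)$ with probability at most $\xi/3+o(1)$. Any sufficiently large $B\ge t_0$ gives the dichotomy. Taking $\xi$ small gives the lower bound on survival. $\square$

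### A.2. Proof of Lemma 4.2

Let $v=\rho/(1+f')$ and $p=m^{\sigma/3}$. The variable

$$S=\prod_{\text{infection times}}v^p\ \cdot\ \exp\Big(-\beta\int_0^T(v^p-1)\rho Y\,dt\Big)$$

is the terminal value of a nonnegative local martingale under $\mathbb P_{N,f}$. Hence $\mathbb ES\le1$. Direct calculation gives

$$\Big(\frac{L(N,f)}{L(\infty,f')}\Big)^p=S\exp\Big(\beta\int_0^T(1+f')\big[v^{p+1}-1-(p+1)(v-1)\big]Y\,dt\Big).$$

On $\mathcal A(f')$ we have $p|v-1|=o(1)$, so the bracket is $O(p^2(v-1)^2)$. The integral is then $O(p^2m^{-\sigma}T^2)=o(1)$. The event in the lemma therefore implies $2S>e^{p/T}$, and Markov's inequality finishes the proof. $\square$

## Appendix B. Proofs of the Analytic Lemmas

For a function $\varphi$ on $(-\infty,0]$, write

$$\|\varphi\|_*^2=\int_{-\infty}^0|\varphi|^2e^{-ru}du,\qquad G_\varphi(z)=\int_{-\infty}^0\varphi(u)e^{zu}du .$$

By the Paley–Wiener theorem, $\varphi\mapsto G_\varphi$ maps $\{\|\varphi\|_*<\infty\}$ onto the Hardy space $H^2$ of the half-plane $H$, with $\int_{\partial H}|G_\varphi|^2=2\pi\|\varphi\|_*^2$.

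### B.1. Proof of Lemma 4.3

We first record the two-constants estimate. Suppose that $\|\varphi\|_*\le1$ and $|G_\varphi|\le\varepsilon$ on $iE$. Let $U\ge0$ be the Poisson integral of $\log^+|G_\varphi|$ over $\partial H$. As for every $H^2$ function, $\log|G_\varphi|\le U$. Also $U(kr)\lesssim1$, because $\log^+x\le x^2$.

The function $\min\{U-\log|G_\varphi|,\ \log(1/\varepsilon)\}$ is continuous, nonnegative and superharmonic on $H$. It equals $\log(1/\varepsilon)$ on $iE$. By optional stopping, its value at $kr$ is at least $h(kr)\log(1/\varepsilon)$. Thus $|G_\varphi(kr)|\lesssim\varepsilon^{h(kr)}$. By homogeneity, every $\varphi$ satisfies

$$|G_\varphi(kr)|\lesssim\varepsilon^{h(kr)}\Big(\|\varphi\|_*+\varepsilon^{-1}\max_{\omega\in E}|G_\varphi(i\omega)|\Big).$$

Regard $G_\varphi(kr)$ as a linear functional of the pair $(\varphi,G_\varphi(i\,\cdot)|_E)$. By Hahn–Banach, extend it to all pairs consisting of a function of finite $\|\cdot\|_*$ norm and a continuous function on $E$. The Riesz representation theorems give a function $R$ and a measure $\mu$ on $E$ with

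$$\int_{-\infty}^0|R|^2e^{ru}du\lesssim\varepsilon^{2h(kr)},\qquad|\mu|(E)\lesssim\varepsilon^{h(kr)-1},$$

such that $G_\varphi(kr)=\int\varphi R\,du+\int G_\varphi(i\omega)\,\mu(d\omega)$ for all $\varphi$. Hence $e^{kru}=R(u)+\int e^{i\omega u}\mu(d\omega)$ almost everywhere. Let $g_k$ be the real part of the last integral. It lies in the required class because $E=-E$. $\square$

### B.2. Proof of Lemma 5.1

Let $\Gamma_1,\dots,\Gamma_J$ be the components of $iE$ that are not points.

**Step 1.** We construct $G_0$, analytic on $H$, with

$$|G_0|\lesssim1\ \text{ on }H,\qquad|G_0|\lesssim\varepsilon\ \text{ on each }\Gamma_j,\qquad|G_0(r)|\gtrsim\varepsilon^h .$$

If $J=0$, or if $\varepsilon$ exceeds a small fixed constant, take $G_0=1$. Otherwise, let $h_j$ be the harmonic measure of $\Gamma_j$ in $D=H\setminus\bigcup_j\Gamma_j$. Brownian motion does not hit given points, so $\sum_jh_j(r)=h$.

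The matrix of periods of the harmonic conjugates of $h_1,\dots,h_J$ around the slits is nonsingular (Ahlfors 1979, Chapter 6, Section 5). Hence the vectors $\tau\in\mathbb R^J$ for which the conjugate of $\sum_j\tau_jh_j$ has all periods in $2\pi\mathbb Z$ form a lattice of full rank. Choose one with $\tau_j=\log(1/\varepsilon)+O(1)$ for every $j$. There is then a single-valued analytic function $F$ on $D$ with $|F|=\exp(-\sum_j\tau_jh_j)$. It satisfies $\varepsilon\lesssim|F|\lesssim1$ and $|F(r)|\asymp\varepsilon^h$.

It remains to remove the jumps of $F$ across the slits. Near $\Gamma_j$, use the coordinate $z=z_j+i\ell_j(\zeta+1/\zeta)/2$, where $z_j$ is the midpoint and $\ell_j$ the half-length of the slit. Fix $\varrho>1$ so that the filled ellipses bounded by $|\zeta|=\varrho$ are disjoint and lie in $H$.

As a function of $\zeta$, $F$ has constant modulus $e^{-\tau_j}$ on the unit circle. By reflection, it extends analytically to $1/\varrho<|\zeta|<\varrho$, and

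$$|F(\zeta)|=e^{-2\tau_j}/|F(1/\bar\zeta)|\lesssim\varepsilon\qquad\text{for }1/\varrho<|\zeta|\le1 .$$

Put $F_j^*(z)=F(1/\zeta)$ for $1<|\zeta|<\varrho$, so that $|F_j^*|\lesssim\varepsilon$. The sum $F(\zeta)+F(1/\zeta)$ is invariant under $\zeta\mapsto1/\zeta$. Therefore $F+F_j^*$ is analytic in $z$ throughout the ellipse, and it is $O(\varepsilon)$ on $\Gamma_j$.

Cauchy's formula splits $F_j^*=F_j^{\rm in}+F_j^{\rm out}$. Here $F_j^{\rm in}$ is analytic in the ellipse, while $F_j^{\rm out}$ is analytic off $\Gamma_j$ and vanishes at infinity. On a fixed smaller filled ellipse, the Cauchy integral gives $|F_j^{\rm in}|\lesssim\varepsilon$. Hence $|F_j^{\rm out}|\lesssim\varepsilon$ there, and everywhere else by the maximum principle.

Set $G_0=F+\sum_jF_j^{\rm out}$. Near $\Gamma_j$,

$$G_0=(F+F_j^*)-F_j^{\rm in}+\sum_{l\ne j}F_l^{\rm out}.$$

So $G_0$ is analytic across $\Gamma_j$ and is $O(\varepsilon)$ on it. Finally, $|G_0-F|\lesssim\varepsilon$ on $D$. Since $h<1$ and $\varepsilon$ is small, $|G_0(r)|\gtrsim\varepsilon^h$.

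**Step 2.** Let $\Pi$ be the monic polynomial whose zeros are $2r,\dots,Kr$ and the isolated points of $iE$. Put

$$G(z)=G_0(z)\,\Pi(z)\,(z+r)^{-\deg\Pi-2},$$

and multiply by a unimodular constant so that $G(r)>0$. Since $|G|\lesssim|z+r|^{-2}$ on $H$, we have $G=G_\varphi$ for a continuous $\varphi$ with $\|\varphi\|_*\lesssim1$.

Replacing $\varphi$ by its real part replaces $G(z)$ by $(G(z)+\overline{G(\bar z)})/2$. This preserves the three properties $G(r)\gtrsim\varepsilon^h$, $G(kr)=0$ for $2\le k\le K$, and $|G|\lesssim\varepsilon$ on $iE$.

Let $\psi_0(t)=\sqrt m\,\varphi(t-T)$. Then $\int_0^T\psi_0^2e^{-rt}dt\lesssim1$. For $\operatorname{Re}z\ge0$, Cauchy–Schwarz gives $\big|\int_{-\infty}^{-T}\varphi e^{zu}du\big|\lesssim m^{-1/2}|e^{-zT}|$. Therefore

$$\int_0^T\psi_0e^{zt}dt=\sqrt m\,e^{zT}G(z)+O(1).$$

At $z=r$ this is $\gtrsim\Lambda$. At $z=2r,\dots,Kr$ it is $O(1)$. On $iE$ it is $O(\sqrt m\,\varepsilon+1)$, and $\delta\sqrt m\,\varepsilon\le1$. A small constant multiple of $\psi_0$ has all the required properties. $\square$

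## Appendix C. Proof of Proposition 3.4

**(i)** By Kakutani's theorem, planar Brownian motion hits a compact subset of $H$ before leaving $H$ with positive probability exactly when the subset has positive logarithmic capacity. The path up to the exit time is compact. It therefore meets every closed neighborhood of $iE$ in the imaginary axis exactly when it meets $iE$. This gives the convergence.

**(ii)** A path started at $r$ crosses the imaginary axis before leaving $H$. Let $\omega^*$ be the least modulus of a point of that axis visited before the exit. Then $h=\mathbb P(\omega^*\le\Omega)$. The variable $\omega^*$ is finite and has no atoms, since given points are almost surely not hit. This proves the first claim.

Define $\mathfrak g\ge0$ by

$$\cosh\mathfrak g(z)=\frac{|z-i\Omega|+|z+i\Omega|}{2\Omega}.$$

This is the Green function of the complement of $iE$ with pole at infinity. The function $U(z)=\mathfrak g(z+r)-\mathfrak g(z)$ is bounded and continuous on $\overline H$, and harmonic on $H\setminus iE$. It vanishes on $\partial H$ by symmetry. At $i\omega\in iE$ it equals $\mathfrak g(r+i\omega)$, which lies between $\mathfrak g(r)$ and $\mathfrak g(r+i\Omega)$. Optional stopping gives

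$$h\,\mathfrak g(r)\le\mathfrak g(2r)-\mathfrak g(r)\le h\,\mathfrak g(r+i\Omega).$$

Evaluating $\mathfrak g$ at these three points yields the stated bounds. $\square$
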